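# Optimal Estimation and Tolerant Testing of Procrustes and Fréchet Distances via Complex Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Procrustes shape distance and the Fréchet distance are standard tools for comparing learned representations. Existing guarantees bound an additive error in the squared distance, which says little when two representations are close. We propose the **CO**mplex **M**ultiplier **E**s**T**imator (COMET), whose error decreases with the distance itself. It gives each observation a random complex weight and evaluates one contour integral of a regularized distance. For bounded features in dimension $d$, we prove that $n$ observations determine either distance, without the square, at the minimax rate $\min\{1,\sqrt{d/(n\log d)}\}$. We also prove that deciding between $\rho\le\varepsilon_1$ and $\rho\ge\varepsilon_2$, for either distance $\rho$, takes

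$$\Theta\Big(\frac{d}{\log d}\cdot\frac{\varepsilon_1^2}{\varepsilon_2^2(\varepsilon_2-\varepsilon_1)^2}\Big)$$

observations whenever $\varepsilon_1/\varepsilon_2\ge d^{-1/8+\delta}$. The results need no spectral assumptions and allow sample sizes exponential in a power of $d$.

**Keywords:** Orthogonal Procrustes problem, Bures–Wasserstein distance, functional estimation, tolerant testing.

## 1 Introduction

The orthogonal Procrustes problem asks for the rotation that best matches two embeddings of the same objects (Schönemann, 1966). Its residual is a metric that is widely used to compare artificial and biological neural networks (Williams et al., 2021). A close relative, the Bures–Wasserstein distance between covariance matrices, is the main term of the Fréchet Inception Distance (FID) for generative models (Heusel et al., 2017). Both are population quantities, and both are often estimated from samples that are small relative to the feature dimension.

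Plug-in estimates are strongly biased in this regime. For features in the unit ball, Pospisil et al. (2024) bounded the plug-in error for the squared Procrustes distance by order $d\sqrt{\log d/n}$. They gave an example with error of order $\sqrt{d/n}$, left the gap open, and proposed a moment estimator with adjustable bias. For FID, Bińkowski et al. (2018) showed that no estimator is unbiased for all distributions, and Chong and Forsyth (2020) proposed extrapolating in the sample size. Chen et al. (2026) obtained sharp sample complexities for the plug-in estimator and such corrections, under a different normalization from ours.

These guarantees concern additive error in $\rho^2$. The metric, however, is $\rho$, and an error $e$ in $\rho^2$ can produce an error $\sqrt e$ in $\rho$. The loss is greatest for similar representations. We therefore ask how many observations are needed to estimate $\rho$ itself, and how many are needed to distinguish $\rho\le\varepsilon_1$ from $\rho\ge\varepsilon_2$.

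We answer both questions with the **CO**mplex **M**ultiplier **E**s**T**imator (COMET). A suitably regularized squared distance turns out to be a Stieltjes function of the regularization parameter. This splits $\rho^2$ into nonnegative contributions from different scales. A contour integral removes the scales that the sample cannot resolve, and what remains is an entire function of the second moments. Complex random weights then estimate that function without bias.

The closest technical work concerns discrete distributions, which correspond to diagonal matrices. There the rate $\sqrt{d/(n\log d)}$ is known for the $L_1$ distance (Valiant and Valiant, 2011; Jiao et al., 2018) and the squared Hellinger distance (Han et al., 2016). Canonne et al. (2022) determined the cost of tolerance in total variation up to a logarithmic factor. Our setting differs in two ways. First, those methods work one symbol at a time, whereas our matrices do not commute and their eigenvectors are unknown. Second, we need both bias and variance to decrease with $\rho$.

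Our contributions are threefold. We construct a single estimator for both distances. We prove that it is minimax optimal at every size of the distance, so that accuracy $\varepsilon$ for $\rho$ costs $\Theta(d/(\varepsilon^2\log d))$ observations. Finally, we determine the sample complexity of tolerant testing up to constants, including a range in which it is polynomially smaller than $d$.

Section 2 describes the method, Section 3 states the guarantees, and Section 4 discusses extensions and limitations. All proofs are in the supplement.

## 2 Methodology

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. The conjugate transpose of $A$ is $A^*$, and $\operatorname{Re}A=(A+A^*)/2$. For positive semi-definite (PSD) matrices, let

$$\beta^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$

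The function $\beta$ is a metric, and $\beta(A,B)\le\|A^{1/2}-B^{1/2}\|_{\rm F}$ (Bhatia et al., 2019).

If $A$ has no eigenvalue on the imaginary axis, its matrix sign is

$$\operatorname{sgn}A=\frac1\pi\int(A+i\lambda)^{-1}d\lambda .$$

Integrals in $\lambda$ run over $\mathbb R$, as principal values when necessary. The relations $\lesssim$ and $\asymp$ hide constants that depend at most on the parameter $\delta$ below.

### 2.2 Model

**Assumption 1.** The observations are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^d$, where $d\ge2$ and $\|X\|,\|Y\|\le1$.

We treat the Procrustes distance (P) and the Fréchet distance (F):

$$\text{(P)}\quad \rho^2=\min_{O^\top O=I}\mathbb E\|X-OY\|^2,\qquad\qquad \text{(F)}\quad \rho=\beta(\mathbb EXX^\top,\mathbb EYY^\top).$$

Case (P) contains the model of Pospisil et al. (2024) after rescaling. Case (F) includes two independent samples.

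In case (P), put $z_1=(X,Y)/\sqrt2$, $z_2=(X,-Y)/\sqrt2$ and $p=2d$. In case (F), put $z_1=X$, $z_2=Y$ and $p=d$. Thus $z_1,z_2$ lie in the unit ball of $\mathbb R^p$. Define

$$Z=(z_1z_1^\top,\,z_2z_2^\top),\qquad S=(S_1,S_2)=n\,\mathbb EZ,\qquad R=\sqrt n\,\rho .$$

In case (F), $R=\beta(S_1,S_2)$. In case (P), the identity $\rho^2=\mathbb E\|X\|^2+\mathbb E\|Y\|^2-2\|\mathbb EXY^\top\|_*$ gives

$$R^2=\operatorname{tr}S_1+\operatorname{tr}S_2-\|S_1-S_2\|_* .\tag{1}$$

### 2.3 The Population Case

For a pair $S'=(S_1',S_2')$ of complex symmetric $p\times p$ matrices, let

$$\text{(P)}\quad H(S')=\begin{bmatrix}S_1'&S_1'\\S_2'&S_2'\end{bmatrix},\ \ \Gamma=\begin{bmatrix}I&0\\0&-I\end{bmatrix};\qquad \text{(F)}\quad H(S')=\begin{bmatrix}S_1'&0\\0&S_2'\end{bmatrix},\ \ \Gamma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

For $\operatorname{Re}\kappa>0$, put $A=\Gamma\{H(S')/\kappa+\kappa I\}$. The regularized squared distance is

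$$g(\kappa;S')=\operatorname{tr}\{H(S')+\kappa^2I\}-\kappa\operatorname{tr}(A\operatorname{sgn}A).\tag{2}$$

It is jointly holomorphic wherever $A$ has no imaginary eigenvalue. By Lemma S.1, this holds for all $\operatorname{Re}\kappa>0$ when $S'=S$. For arbitrary $S'$, it holds when $\operatorname{Re}\kappa>4\max_j\|S_j'\|^{1/2}$.

**Proposition 1.** *There is a positive measure $\mu$ on $(0,\infty)$, of total mass $R^2$, such that*

$$g(\kappa;S)=\int\frac{t}{t+\kappa^2}\,d\mu(t),\qquad\operatorname{Re}\kappa>0 .$$

*For real $\kappa>0$,*

$$0\le R^2-g(\kappa;S)\le4\sqrt p\,\kappa R,\qquad g(\kappa;S)\ge\min\Big\{\frac{R^2}{4},\frac{R^4}{64p\kappa^2}\Big\}.\tag{3}$$

### 2.4 COMET Algorithm

Fix a smooth probability density $\eta$ with compact support in $(0,1)$. For a bandwidth $T>0$, let $\chi(\kappa)=\int e^{T\kappa\tau}\eta(\tau)d\tau$. Integration by parts gives, for every $k$,

$$|\chi(\kappa)|\le C_k\,e^{T\operatorname{Re}\kappa}(1+T|\kappa|)^{-k},\qquad\operatorname{Re}\kappa\ge0 .\tag{4}$$

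Define

$$\Psi(S')=\frac1{2\pi i}\int_{\operatorname{Re}\kappa=b}g(\kappa;S')\,\chi(\kappa)\,\frac{d\kappa}{\kappa},\tag{5}$$

where $b>0$ is any number such that $g(\cdot\,;S')$ is holomorphic on $\{\operatorname{Re}\kappa\ge b\}$.

**Algorithm 1: COMET.**

*Step I: Sampling.* Draw $N\sim\text{Poisson}(n)$ and form $Z_1,\dots,Z_N$ from the observations.

*Step II: Weighting.* Draw independent angles $\vartheta_l$ with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Set $w_l=2e^{i\vartheta_l}$ and $\widehat S=\sum_{l\le N}w_lZ_l$.

*Step III: Integration.* Output $\widehat Q=n^{-1}\operatorname{Re}\Psi(\widehat S)$ as the estimate of $\rho^2$, and $\widehat\rho=\max\{\widehat Q,0\}^{1/2}$.

The weights satisfy $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$, which has the following consequence.

**Proposition 2.** *The function $\Psi$ does not depend on $b$, is entire, and satisfies $\mathbb E\Psi(\widehat S)=\Psi(S)$.*

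**Remark 1.** Imaginary noise is a known way to cancel Gaussian measurement error in entire functions (Stefanski, 1989; Stefanski and Cook, 1995). Step II is a Poisson counterpart. For scalar counts, averaging over the weights recovers the classical falling-factorial estimator.

**Remark 2 (Computation).** Forming $\widehat S$ takes $O(Nd^2)$ operations, and each value of $g$ needs the eigenvalues of one $2p\times2p$ matrix. By Lemmas S.1 and S.2, with high probability one may take $b$ of order $\sqrt{\log(d\log n)}$.

## 3 Theoretical Analysis

All results hold under Assumption 1 in both cases (P) and (F). Put

$$h=\sqrt{\frac{d}{n\log d}} .$$

**Theorem 3.** *For each $\delta\in(0,1]$ there is $c_\delta>0$ such that, with $T=c_\delta\sqrt{\log d}$ and any $n\ge3$,*

$$|\mathbb E\widehat Q-\rho^2|\lesssim\rho h,\qquad \min\{\rho^2,\rho^4/h^2\}\lesssim\mathbb E\widehat Q\le2\rho^2,\tag{6}$$

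$$\operatorname{Var}(\widehat Q)^{1/2}\lesssim d^{\delta}(\log n)^2\Big(\frac{\rho}{\sqrt n}+\frac{\sqrt d}{n}\Big).\tag{7}$$

The next two theorems use a fixed sample size.

**Theorem 4.** *Let $d$ exceed an absolute constant, $n\le\exp(d^{1/5})$ and $0<r\le\sqrt2$. Over estimators based on $n$ observations,*

$$\inf_{\widetilde\rho}\sup_{\rho\le r}\mathbb E|\widetilde\rho-\rho|\asymp\min\{r,h\},\qquad \inf_{\widetilde Q}\sup_{\rho\le r}\mathbb E|\widetilde Q-\rho^2|\asymp r\min\{r,h\}.$$

*COMET attains both rates simultaneously for all $r\ge h$. The estimate $0$ attains them for $r<h$.*

**Remark 3.** Since $\rho\le\sqrt2$ always, $r=\sqrt2$ gives the unrestricted problem. The rate improves the upper bound of Pospisil et al. (2024) by a factor of order $\sqrt d\log d$, and it lies below their lower bound for the plug-in estimator. The dependence on $r$ is essential. Even the optimal uniform error bound $h$ for $\rho^2$ would imply only a sample bound of $d/(\varepsilon^4\log d)$ for estimating $\rho$ within $\varepsilon$. Theorem 4 gives $d/(\varepsilon^2\log d)$.

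Let $n^*(\varepsilon_1,\varepsilon_2)$ be the least sample size at which some test separates $\rho\le\varepsilon_1$ from $\rho\ge\varepsilon_2$ with both error probabilities at most $1/3$. Define

$$n_0=\frac{d}{\log d}\cdot\frac{\varepsilon_1^2}{\varepsilon_2^2(\varepsilon_2-\varepsilon_1)^2}.$$

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following hold for $0<\varepsilon_1<\varepsilon_2\le c_0$.*

- *If $d$ exceeds an absolute constant, then $n^*\gtrsim n_0$.*
- *Let $\delta\in(0,1/8)$ and let $d$ exceed a constant depending on $\delta$. If $\varepsilon_1\ge d^{-1/8+\delta}\varepsilon_2$ and $\varepsilon_2-\varepsilon_1\ge\exp(-d^\delta)$, then $n^*\lesssim n_0$.*

**Remark 4.** For example, with $\varepsilon_2$ constant and $\varepsilon_1=d^{-1/10}$, the sample complexity is $\Theta(d^{4/5}/\log d)$. At that sample size, uniformly consistent estimation of $\rho$ is impossible.

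In case (F), the exponent $1/8$ cannot be increased. Diakonikolas and Kane (2016) showed that testing whether two distributions on $d$ symbols are equal or at Hellinger distance at least $\varepsilon_2$ needs $\Omega(\min\{d^{2/3}\varepsilon_2^{-8/3},d^{3/4}\varepsilon_2^{-2}\})$ observations. This is of larger order than $n_0$ when $\varepsilon_2\le d^{-1/8}$ and $\varepsilon_1\le d^{-1/8}\varepsilon_2$.

## 4 Discussion

### 4.1 Generalization to Unknown Means and Other Functionals

To use covariances in place of second moments, replace the data by half-differences of disjoint pairs of observations. Assumption 1 still holds, and the second moments become half the covariances. The sample means estimate $\|\mathbb EX-\mathbb EY\|$ within $O(n^{-1/2})$, so the square root of the full FID can also be estimated at rate $h$. Unequal dimensions are handled by padding with zeros.

The upper bounds in case (P) use only (1) and $\|z_j\|\le1$. They therefore apply to that functional of any two second-moment matrices. For diagonal matrices, the two cases cover the binary Bayes error and the Hellinger distance.

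### 4.2 Conclusion

We have determined the minimax rates for estimating the Procrustes and Fréchet distances at every size of the distance, and the sample complexity of tolerant testing over a polynomial range of tolerance ratios. We do not prove matching upper bounds when $\varepsilon_1/\varepsilon_2$ is about $d^{-1/8}$ or smaller, or beyond the exponential limits in Theorems 4 and 5. The constants have not been optimized, and the method has not been evaluated numerically.

---

# Supplementary Material

Sections S.1–S.5 prove the main results using three lemmas from Section S.6. For a complex symmetric pair $S'$, let $a(S')$ be the least $a\ge0$ such that

$$|u^*(S_j'-S_j)u|\le a\|u\|\,\|S_j^{1/2}u\|+a^2\|u\|^2\qquad\text{for all }u\in\mathbb C^p,\ j=1,2.\tag{S.1}$$

## S.1 Proof of Proposition 1

We first symmetrize $H(S)$. In case (F), let $\widetilde H=H(S)$. In case (P), let $\widetilde H=J^\top J$ with $J=[S_1^{1/2},S_2^{1/2}]$. This is a form of the duality between shape and Bures distances (Harvey et al., 2023).

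Replacing $H(S)$ by $\widetilde H$ changes neither its trace nor the eigenvalues of $A$. In case (P), for nonsingular $S_j$, this follows by conjugating with $\operatorname{diag}(S_1^{1/2},S_2^{1/2})$, which commutes with $\Gamma$. The singular case follows by continuity.

The nonzero eigenvalues of $\Gamma\widetilde H$ are those of $S_1-S_2$ in case (P). In case (F), they are plus and minus the nonzero singular values of $S_1^{1/2}S_2^{1/2}$. For PSD $P$, the absolute eigenvalues of $\Gamma P$ sum to $\operatorname{tr}(P^{1/2}\Gamma P\Gamma P^{1/2})^{1/2}$. Hence, for $\kappa>0$,

$$2g(\kappa;S)=\beta^2(\widetilde H+\kappa^2I,\ \Gamma\widetilde H\Gamma+\kappa^2I),\qquad 2R^2=\beta^2(\widetilde H,\Gamma\widetilde H\Gamma).\tag{S.2}$$

Thus $g\ge0$ on the positive axis and $g(0+)=R^2$. The Frobenius bound on $\beta$ gives $g(\infty)=0$.

Regard $g$ as a function of $\zeta=\kappa^2\in\mathbb C\setminus(-\infty,0]$. Let $v$ be a unit eigenvector of $\Gamma(\widetilde H+\zeta I)$ with eigenvalue $\omega$. Then

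$$v^*\widetilde Hv+\zeta=\omega\,v^*\Gamma v .$$

The left side is nonzero, so $0<|v^*\Gamma v|\le1$. After division by $\kappa$, the left side has positive real part. This eigenvalue therefore contributes $(v^*\widetilde Hv+\zeta)/|v^*\Gamma v|$ to $\kappa\operatorname{tr}(A\operatorname{sgn}A)$. If $\operatorname{Im}\zeta>0$, the contribution has imaginary part at least $\operatorname{Im}\zeta$. Summing over the $2p$ eigenvalues gives $\operatorname{Im}g\le0$.

We use the characterization of Stieltjes functions (Schilling et al., 2012, Chapter 7). A holomorphic function on $\mathbb C\setminus(-\infty,0]$ that is nonnegative on $(0,\infty)$ and has nonpositive imaginary part on the upper half-plane equals $c+\int_{[0,\infty)}(t+\zeta)^{-1}d\sigma(t)$, with $c\ge0$ and $\sigma\ge0$. The two limits of $g$ force $c=0$, $\sigma(\{0\})=0$ and $\int t^{-1}d\sigma=R^2$. Set $d\mu=t^{-1}d\sigma$.

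For real $\kappa>0$, we have $\beta(P,P+\kappa^2I)\le\sqrt{2p}\,\kappa$. The triangle inequality in (S.2) gives

$$R\le\sqrt{g(\kappa;S)}+2\sqrt p\,\kappa .$$

Together with $g\le R^2$, this proves the first part of (3). It also gives $g\ge R^2/4$ for $\kappa\le R/(4\sqrt p)$. For larger $\kappa$, use that $\kappa^2g(\kappa;S)$ is nondecreasing, by the integral representation. ∎

## S.2 Proof of Proposition 2

Bounding eigenvalues by the spectral norm gives $|g(\kappa;S')|\le4p(\|H(S')\|+|\kappa|^2)$. By (4) and Cauchy's theorem, (5) converges and does not depend on $b$. One value of $b$ works for all $S'$ in a bounded set, so $\Psi$ is entire. Writing $\|S'\|=\max_j\|S_j'\|$ and taking $b=1+4\|S'\|^{1/2}$ gives $|\Psi(S')|\le Ce^{C\|S'\|}$, where $C$ may depend on $p$ and $T$.

For every complex linear form $\ell$, the moments of $w$ give

$$\mathbb Ee^{\ell(\widehat S)}=\exp\{n\,\mathbb E(e^{w\ell(Z)}-1)\}=e^{\ell(S)} .$$

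Differentiating in $\ell$ shows that $\mathbb EP(\widehat S)=P(S)$ for every holomorphic polynomial $P$.

By Cauchy's estimate, the homogeneous Taylor component of $\Psi$ of degree $k$ is bounded at $\widehat S$ by $2^{-k}Ce^{2C\|\widehat S\|}$. Since $\|\widehat S\|\le2N$, dominated convergence allows us to sum over $k$. ∎

## S.3 Proof of Theorem 3

### S.3.1 Approximation Error

The Laplace transform of $\tau\mapsto1-\cos(\tau\sqrt t)$ is $t/\{\kappa(t+\kappa^2)\}$. Propositions 1 and 2 and Laplace inversion give

$$n\,\mathbb E\widehat Q=\Psi(S)=\int\{1-\varphi(T\sqrt t)\}\,d\mu(t),\qquad\varphi(x)=\int\cos(x\tau)\eta(\tau)d\tau .$$

Fubini's theorem applies by (4), since $|t/(t+\kappa^2)|\le|\kappa|/\operatorname{Re}\kappa$.

Because $\eta$ is a fixed smooth density, $|\varphi(x)|\lesssim(1+x^2)^{-1}$ and $x^2/(1+x^2)\lesssim1-\varphi(x)\le2$. Therefore

$$|\Psi(S)-R^2|\lesssim R^2-g(1/T;S),\qquad g(1/T;S)\lesssim\Psi(S)\le2R^2 .$$

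Now (3) gives (6).

### S.3.2 Stochastic Error

The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) bounds the variance of a square-integrable functional by the expected squared effect of adding one point, integrated against the intensity. With an independent copy $(w,Z)$, it gives

$$\operatorname{Var}(n\widehat Q)\le n\,\mathbb E|\Psi(\widehat S+wZ)-\Psi(\widehat S)|^2\le4\int_0^1n\,\mathbb E\big|\partial\Psi(\widehat S+\tau wZ)[Z]\big|^2d\tau .$$

Here $\partial$ denotes the derivative in the matrix argument.

Condition on $\widehat S$ and $w$, and use the contour $b=4a(\widehat S)+6$. It is admissible near $\widehat S+\tau wZ$ by Lemma S.1, because $a(\widehat S+\tau wZ)\le a(\widehat S)+\sqrt2$. Minkowski's inequality, Lemma S.3 and (4) with $k=q+1$ yield

$$\operatorname{Var}(n\widehat Q)\lesssim\mathbb E(e^{2bT}V^2)\lesssim(\mathbb Ee^{4bT})^{1/2}(R^2+d)(\log n)^2 .$$

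By Lemma S.2(i),

$$\mathbb Ee^{4bT}\lesssim\exp\{CT\sqrt{\log(d\log n)}+CT^2\}.$$

For small enough $c_\delta$, the right side is at most $(d\log n)^{4\delta}$. Dividing the variance by $n^2$ proves (7). ∎

## S.4 The Lower Bound

**Proposition S.1.** *There are absolute constants $c,c_0,C,d_0>0$ with the following property. If $d\ge d_0$, $0<\varepsilon_1<\varepsilon_2\le c_0$ and $n\le cn_0$, then no test on $n$ observations separates $\rho\le\varepsilon_1$ from $\varepsilon_2\le\rho\le C\varepsilon_2$ with both errors at most $1/3$. This holds even for mean-zero distributions.*

*Proof.* We compare two priors, as in Cai and Low (2011) and Jiao et al. (2018), and construct them from residues. Put

$$m=10n,\quad\Delta=\varepsilon_2-\varepsilon_1,\quad\gamma=12\Delta\sqrt{m/d},\quad\alpha=\gamma+(\varepsilon_1-\Delta)_+\sqrt{m/d}.$$

Let $U=4\sqrt{\log d}$ and $\theta=U\gamma$. The bound on $n$ gives $\theta\lesssim\sqrt c\,\varepsilon_1/\varepsilon_2$. Hence $\theta$ is small, and

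$$\theta\Delta\lesssim\sqrt c\,\min\{\varepsilon_1,\Delta\}.\tag{S.3}$$

*The distributions.* For $\xi\in\mathbb R^d$, define a finite measure as follows. A mass assigned to $\pm v$ is split equally between the two signs.

- In case (P), assign $(\alpha+\xi_i)^2/4$ to $\pm(e_i,e_i)$, assign $(\alpha-\xi_i)^2/4$ to $\pm(e_i,-e_i)$, and assign $m-d(\alpha^2+\gamma^2)/2$ to $(0,0)$. Normalize to obtain the law of $(X,Y)$.
- In case (F), assign $\xi_i^2$ to $\pm e_i$ and $m-d\gamma^2$ to $0$. Normalize to obtain the law of $X$. Independently, let $Y=\pm e_i$ with probability $\alpha^2/m$ for each $i$, and $Y=0$ otherwise.

These laws are well defined for small $c_0$. The total mass before normalization is $m(1+x)$, where $|x|\le m^{-1}|\sum_i(\xi_i^2-\gamma^2)|$. Put

$$\bar\rho^2=\frac1m\sum_i(\alpha-|\xi_i|)^2 .$$

In case (P), $\rho=\bar\rho/\sqrt{1+x}$. In case (F), $\rho$ is given by the formula for $\bar\rho$ with $|\xi_i|/\sqrt{1+x}$ in place of $|\xi_i|$. In both cases, $|\rho-\bar\rho|\le|x|$ when $\sum_i\xi_i^2/m$ and $c_0$ are small.

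*The priors.* Let the signed measure $\nu$ assign to each pole of

$$F(\xi)=\frac{3U\gamma^4}{\sin(U\xi)(\xi^2-\gamma^2)(\xi^2-4\gamma^2)}$$

its residue. The masses are

$$\nu(0)=\frac34,\quad\nu(\pm\gamma)=-\frac{\theta}{2\sin\theta},\quad\nu(\pm2\gamma)=\frac{\theta}{4\sin2\theta},\quad|\nu(\pi j/U)|\lesssim\frac{\theta^4}{j^4}\ \ (j\ne0),$$

where each value refers to a single point. Call the points $\pi j/U$ with $j\ne0$ *remote*.

Let $f$ be entire and bounded on horizontal strips. Apply the residue theorem on rectangles with sides $\operatorname{Im}\xi=\pm y$ and $\operatorname{Re}\xi=\pm\pi(k+1/2)/U$, and let $k\to\infty$. This gives

$$\Big|\int f\,d\nu\Big|\lesssim\frac{U\gamma^4}{y^3\sinh(Uy)}\sup_{|\operatorname{Im}\xi|=y}|f(\xi)| .\tag{S.4}$$

Taking $f=1$ and $y\to\infty$ shows that $\nu$ has total mass zero. Let $\pi_0$ and $\pi_1$ be its normalized negative and positive parts. Their common normalizer is $1+O(\theta^2)$. Draw $\xi_1,\dots,\xi_d$ independently from one of these two priors.

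*Indistinguishability.* Observe a Poisson process whose intensity is the unnormalized measure. The counts at different coordinates $i$ are independent. The signs, the count at zero and, in case (F), the values of $Y$ carry no information about $\xi$.

For complex $\xi$,

$$\sum_k\big|e^{-\xi^2}\xi^{2k}/k!\big|=e^{2(\operatorname{Im}\xi)^2}.$$

In both cases, the probability of an event concerning the counts at coordinate $i$ is therefore an entire function of $\xi_i$ bounded by $e^{2(\operatorname{Im}\xi_i)^2}$. By (S.4) with $y=U/4$, the total variation distance between the two mixtures is $O(de^{-U^2/8})=O(1/d)$.

*Separation.* Write $\alpha_0=\alpha-\gamma\ge0$, so that

$$(\alpha-|\xi|)^2=\alpha_0^2+2\alpha_0(\gamma-|\xi|)+(\gamma-|\xi|)^2 .$$

Under either prior, remote points contribute $O(\theta^2\gamma^2)$ to $\mathbb E\xi^2$ and $O(\theta^3\gamma)$ to $\mathbb E|\xi|$.

Under $\pi_0$, we have $|\xi|\ge\gamma$, with equality unless $\xi$ is remote. By Markov's inequality, with probability at least $0.99$,

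$$\bar\rho\le(\varepsilon_1-\Delta)_++O(\theta\Delta),\qquad|x|=O(\theta^2\Delta^2).$$

For small $c$, (S.3) then gives $\rho\le(\varepsilon_1-\Delta)_++\min\{\varepsilon_1,\Delta\}=\varepsilon_1$.

Under $\pi_1$, we always have $(\gamma-|\xi|)^2\ge\gamma^2$. The variable $\gamma-|\xi|$ has mean $\gamma\{1/2+O(\theta^2)\}$ and variance $O(\gamma^2)$. For $d\ge d_0$, with probability at least $0.98$,

$$\sum_i(\gamma-|\xi_i|)\ge d\gamma/4,\qquad\sum_i\xi_i^2=O(d\gamma^2).$$

On this event, $\bar\rho\ge(\alpha_0+\gamma/4)\sqrt{d/m}\ge\varepsilon_2+\Delta$. Also $\bar\rho=O(\varepsilon_2)$ and $|x|=O(\Delta^2)$. For small $c_0$, it follows that $\varepsilon_2\le\rho\le C\varepsilon_2$.

Finally, the total intensity is at least $9n$, so the process has at least $n$ points with probability at least $0.99$. A test with both errors at most $1/3$, applied to $n$ of these points, would force the total variation distance to exceed $1/4$. This is a contradiction for large $d_0$. ∎

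## S.5 Proofs of Theorems 4 and 5

Given a fixed sample, run Algorithm 1 with Poisson mean equal to half the sample size, and output zero if $N$ is too large. That event has probability exponentially small in the sample size. This changes only the constants below.

*Proof of Theorem 4.* Apply Theorem 3 with $\delta=1/20$. Since $d^\delta(\log n)^2\le d^{9/20}\lesssim\sqrt d/\log d$,

$$\mathbb E|\widehat Q-\rho^2|\lesssim\rho h+h^2 .$$

If $\rho\ge h$, use $|\widehat\rho-\rho|\le|\widehat Q-\rho^2|/\rho$. Otherwise, use $|\widehat\rho-\rho|\le|\widehat Q-\rho^2|^{1/2}$. In both cases $\mathbb E|\widehat\rho-\rho|\lesssim h$. This proves the upper bounds for $r\ge h$, and the estimate $0$ handles $r<h$.

For the lower bounds, take $\varepsilon_1=c'r$ and $\varepsilon_2=\varepsilon_1+c'\min\{r,h\}$, with $c'$ small. Then $n_0\ge n/(4c'^2)$, $\varepsilon_2\le c_0$ and $C\varepsilon_2\le r$. By Proposition S.1, thresholding any estimator at the midpoint fails with probability above $1/3$ for some law with $\rho\le r$. The two risks are thus at least $(\varepsilon_2-\varepsilon_1)/6$ and $(\varepsilon_2^2-\varepsilon_1^2)/6$. ∎

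*Proof of Theorem 5.* The first claim follows from Proposition S.1. For the second, put $n=C_1n_0$ with $C_1$ large, and let $\varrho=\varepsilon_1/\varepsilon_2$. Then $\log n\lesssim d^\delta$ and

$$h^2=\frac{(\varepsilon_2-\varepsilon_1)^2}{C_1\varrho^2}.$$

Let $c_1$ be the constant in the lower bound $\mathbb E\widehat Q\ge c_1\min\{\rho^2,\rho^4/h^2\}$ of (6).

If $\varrho^2>c_1/8$, then $h/(\varepsilon_2-\varepsilon_1)$ is small for large $C_1$. Theorem 4 and Markov's inequality show that thresholding $\widehat\rho$ at the midpoint succeeds.

If $\varrho^2\le c_1/8$, take $C_1\ge8/c_1$ and threshold $\widehat Q$ at $4\varepsilon_1^2$. By (6), $\mathbb E\widehat Q\le2\varepsilon_1^2$ when $\rho\le\varepsilon_1$, and $\mathbb E\widehat Q\ge8\varepsilon_1^2\rho/\varepsilon_2$ when $\rho\ge\varepsilon_2$. Since $n\ge d\varrho^2/(\varepsilon_2^2\log d)$, (7) gives

$$\frac{\operatorname{Var}(\widehat Q)^{1/2}}{\varepsilon_1^2}\lesssim d^{3\delta}\Big(\frac{\rho}{\varepsilon_2}\frac{\sqrt{\log d}}{\varrho^3\sqrt d}+\frac{\log d}{\varrho^4\sqrt d}\Big)\le\frac{\rho}{\varepsilon_2}\frac{\sqrt{\log d}}{d^{1/8}}+\frac{\log d}{d^{\delta}} .$$

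Chebyshev's inequality completes the proof for large $d$. ∎

## S.6 Details of the Proof of Theorem 3

### S.6.1 Stability of the Regularized Distance

For $\operatorname{Re}\kappa=b>0$ and real $\lambda$, define

$$L=H(S')/\kappa+\kappa I+i\lambda\Gamma=\Gamma(A+i\lambda),$$

$$s_1=\frac1{\kappa+i\lambda},\qquad s_2=\frac1{\kappa-i\lambda},\qquad B=\kappa I+s_1S_1'+s_2S_2' .$$

**Lemma S.1.** *Let $S$ be any real PSD pair and let $b\ge4a(S')$. Then $A$ has no imaginary eigenvalue, and*

$$\text{(P)}\ \ \operatorname{Re}B\succeq\frac b2\big(I+|s_1|^2S_1+|s_2|^2S_2\big),\qquad\text{(F)}\ \ \operatorname{Re}L\succeq\frac b2\Big(I+\frac{H(S)}{|\kappa|^2}\Big).$$

*Proof.* Each $s\in\{s_1,s_2,1/\kappa\}$ satisfies $\operatorname{Re}s=b|s|^2$ and $|s|\le1/b$. By (S.1),

$$|s|\,|u^*(S_j'-S_j)u|\le\frac{3b}{16}\|u\|^2+\frac b8|s|^2\,u^*S_ju .$$

Both inequalities follow. In case (P),

$$L=\operatorname{diag}(s_1^{-1}I,s_2^{-1}I)+\frac1\kappa\begin{bmatrix}S_1'\\S_2'\end{bmatrix}[I,I].\tag{S.5}$$

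Thus $L$ is invertible whenever $B$ is. In both cases, $A+i\lambda$ is invertible for every $\lambda$. ∎

Taking $S=0$ in the lemma gives the sufficient condition for holomorphy stated after (2).

### S.6.2 Error Matrix

Write $E=(E_1,E_2)=\widehat S-S$.

**Lemma S.2.** *(i) For $x\ge1$, $\mathbb P\{a(\widehat S)>x\}\le Cd(\log n)e^{-cx^2}$.*

*(ii) For bounded $f$ with values in a finite-dimensional Hilbert space,*

$$\Big(\mathbb E\Big\|\sum_{l\le N}w_lf(Z_l)-n\mathbb Ef\Big\|^4\Big)^{1/4}\lesssim(n\mathbb E\|f\|^2)^{1/2}+(n\mathbb E\|f\|^4)^{1/4}.$$

*Proof.* (i) We use matrix Bernstein (Tropp, 2015, Chapter 6). A sum of independent centered symmetric $p\times p$ matrices, with summands of norm at most $M$ and total variance of norm at most $\sigma^2$, has norm above $t$ with probability at most $2p\exp\{-t^2/(2\sigma^2+2Mt/3)\}$. The bound passes to centered compound Poisson sums by binomial approximation.

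Fix $j$ and $v=4^kx^2$ with $0\le k\le\lceil\log_4n\rceil$. The entrywise real and imaginary parts of $(S_j+vI)^{-1/2}E_j(S_j+vI)^{-1/2}$ are such sums, with $M=2/v$ and $\sigma^2=4/v$. Each has norm at most $x/(8\sqrt v)$, except with probability $2pe^{-cx^2}$. Take a union bound over $j$, $k$ and the two parts.

On the resulting event, fix a unit vector $u$ and put $y=u^*S_ju\le n$. Choose the least listed $v\ge y$, so that $\sqrt v\le x+2\sqrt y$. Then

$$|u^*E_ju|\le\frac{x(y+v)}{4\sqrt v}\le\frac{x\sqrt v}2\le x\sqrt y+x^2 .$$

(ii) In real coordinates, the cumulants of order at least two of the sum are $n$ times the corresponding moments of $wf$. Its fourth moment is therefore at most $3(n\mathbb E\|wf\|^2)^2+n\mathbb E\|wf\|^4$. ∎

### S.6.3 Derivative Bound

For a function $f$ of the additional observation $Z$, put $\|f\|_Z=(n\,\mathbb E_Z\|f\|^2)^{1/2}$, with $\widehat S$ held fixed.

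**Lemma S.3.** *There are an absolute integer $q$ and a random variable $V=V(\widehat S)$ with $(\mathbb EV^4)^{1/4}\lesssim(R+\sqrt d)\log n$ such that*

$$\big\|\partial g(\kappa;\widehat S+\omega Z)[Z]\big\|_Z\lesssim|\kappa|^qV$$

*whenever $|\omega|\le2$ and $b=\operatorname{Re}\kappa\ge4a(\widehat S)+6$.*

*Proof.* Put $S'=\widehat S+\omega Z$, $E'=S'-S$ and $K=|\kappa|\ge6$. We write $\lesssim_K$ to hide an absolute constant times a fixed power of $K$. Lemma S.1 applies to $S'$. Differentiating (2) gives

$$\partial g[Z]=\operatorname{tr}\{(I-M)H(Z)\},\qquad M=(\operatorname{sgn}A)\Gamma=\frac1\pi\int L^{-1}d\lambda .\tag{S.6}$$

**Case (P).**

*Step 1: A uniform bound.* By (S.5), $[I,I]L^{-1}=\kappa B^{-1}[s_1I,s_2I]$. Since $\int s_jd\lambda=\pi$,

$$\partial g[Z]=\sum_{j=1}^2z_j^\top G_jz_j,\qquad G_j=\frac1\pi\int s_j(I-\kappa B^{-1})d\lambda .$$

The two terms are symmetric under exchanging the indices and reversing $\lambda$, so we treat $j=1$.

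Let $\Lambda=1+|\lambda|$. Then $|s_j|\le3K/\Lambda$, and Lemma S.1 gives $\|B^{-1}\|\le1$. A spectral norm is at most twice the numerical radius, so (S.1) gives $\|S_j'\|\lesssim nK^2$. Using $I-\kappa B^{-1}=B^{-1}(s_1S_1'+s_2S_2')$, we obtain

$$\|G_1\|\lesssim_K\int\Lambda^{-1}\min\{1,n/\Lambda\}d\lambda\lesssim\log n .\tag{S.7}$$

*Step 2: Separating the aligned part.* Write $S_1-S_2=D_+-D_-$ for the positive and negative parts, and let $\Pi$ project onto the range of $D_+$. By (1),

$$\operatorname{tr}(\Pi S_2)+\operatorname{tr}\{(I-\Pi)S_1\}=R^2/2,\qquad P:=\Pi S_1\Pi=D_++\Pi S_2\Pi .$$

Set $z'=D_+P^\dagger z_1$ and $z''=z_1-z'$, where $\dagger$ is the pseudo-inverse. Almost surely, $z''=(I-\Pi)z_1+\Pi S_2\Pi P^\dagger z_1$. Whenever $0\preceq P'\preceq P$, we have $P'P^\dagger P'\preceq P'$. Hence

$$n\,\mathbb Ez'z'^\top\preceq D_+,\qquad\|z''\|_Z\le R .$$

By (S.7), it remains to bound $\|G_1z'\|_Z$.

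*Step 3: Cancellation on the aligned part.* Let $u=(\kappa I+s_1D_+)^{-1}z'$, which lies in the range of $\Pi$. For $\sigma\ge0$,

$$\int s_1\Big(1-\frac{\kappa}{\kappa+s_1\sigma}\Big)d\lambda=\int\frac{\sigma/\kappa}{(\kappa+i\lambda)(\kappa+\sigma/\kappa+i\lambda)}d\lambda=0,$$

because both poles lie on the same side of the real axis. Thus $\int s_1(z'-\kappa u)d\lambda=0$, and

$$G_1z'=\frac\kappa\pi\int s_1B^{-1}(Bu-z')\,d\lambda .$$

We have $S_1-D_+=S_2-D_-$, $D_-u=0$ and $s_1+s_2=2\kappa s_1s_2$. Therefore

$$Bu-z'=2\kappa s_1s_2S_2u+s_1E_1'u+s_2E_2'u .$$

If $Bv=s_2S_2^{1/2}f$, Lemma S.1 gives

$$\tfrac b2\big(\|v\|^2+|s_2|^2\|S_2^{1/2}v\|^2\big)\le|s_2|\,\|S_2^{1/2}v\|\,\|f\|,$$

and hence $\|v\|\le\|f\|/b$. Consequently,

$$\|G_1z'\|\lesssim_K\int\Lambda^{-2}\big(\|S_2^{1/2}u\|+\|u\|+\|E_1u\|+\|E_2u\|\big)d\lambda .\tag{S.8}$$

*Step 4: Averaging.* For $\sigma\ge0$, let $y=|\kappa+\sigma/\kappa+i\lambda|$. Taking real parts gives $y\ge(1+\sigma)/K^2$, while $|\lambda|\le y+K(1+\sigma)$. Thus $\Lambda+\sigma\le3K^3y$. Since $|\kappa+s_1\sigma|=|s_1\kappa|y\ge y/\Lambda$,

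$$n\,\mathbb E_Zuu^*\preceq9K^6W_\Lambda^2,\qquad W_\Lambda=\Lambda D_+^{1/2}(\Lambda I+D_+)^{-1}.$$

Also $W_\Lambda^2\preceq\Lambda\Pi$. Minkowski's inequality in (S.8) gives

$$\|G_1z'\|_Z\lesssim_KR+\sqrt d+V_1,\qquad V_1=\int\Lambda^{-2}\sum_{j=1}^2\|E_jW_\Lambda\|_{\rm F}\,d\lambda .$$

Apply Lemma S.2(ii) to $f=z_jz_j^\top W_\Lambda$. We have $\|f\|_{\rm F}^2\le\Lambda$ and

$$n\mathbb E\|f\|_{\rm F}^2\le\operatorname{tr}(S_jW_\Lambda^2)\le\operatorname{tr}(D_+W_\Lambda^2)+\Lambda R^2\le p\min\{\Lambda,n\}^2+\Lambda R^2 .$$

It follows that

$$(\mathbb EV_1^4)^{1/4}\lesssim\int\Lambda^{-2}\big\{\sqrt d\min(\Lambda,n)+\sqrt\Lambda(R+1)\big\}d\lambda\lesssim\sqrt d\log n+R .$$

Define $V_2$ by exchanging the indices, and take $V=(R+\sqrt d)\log n+V_1+V_2$.

**Case (F).**

*Step 1: A population reference.* Put

$$H_0=I+H(S),\qquad L_0=H_0/\kappa+i\lambda\Gamma,\qquad\Theta=\kappa(L-L_0)=(\kappa^2-1)I+H(E').$$

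The eigenvalues of $\Gamma H_0$ are real and nonzero. Hence

$$M_0:=\frac1\pi\int L_0^{-1}d\lambda=\operatorname{sgn}(\Gamma H_0)\Gamma=H_0^{-1/2}\big|H_0^{1/2}\Gamma H_0^{1/2}\big|H_0^{-1/2}$$

is positive definite and does not depend on $\kappa$. It satisfies $M_0H_0M_0=\Gamma H_0\Gamma$, so

$$\|H_0^{1/2}(M_0-I)\|_{\rm F}^2=2g(1;S)\le2R^2 .\tag{S.9}$$

As $H_0\succeq I$, this implies $\operatorname{tr}M_0\lesssim d+R^2$. Since $\operatorname{Re}L_0=bH_0/K^2$, we also have

$$\int(L_0^{-1})^*H_0L_0^{-1}d\lambda=\int L_0^{-1}H_0(L_0^{-1})^*d\lambda=\frac{\pi K^2}{b}M_0 .\tag{S.10}$$

Lemma S.1 and (S.1) give

$$\|H_0^{1/2}L^{-1}H_0^{1/2}\|\lesssim_K1,\qquad\|H_0^{-1/2}\Theta H_0^{-1/2}\|\lesssim_K1 .\tag{S.11}$$

*Step 2: A pointwise bound.* Write $x_1=(z_1,0)$ and $x_2=(0,z_2)$, so that $\partial g[Z]=\sum_jx_j^\top(I-M)x_j$. Define

$$m_j=x_j^\top M_0x_j,\qquad\psi_j=x_j^\top(M_0-I)x_j,\qquad\ell_j=x_j^\top H_0^{-1}x_j .$$

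Then $\ell_j\le1$ and $n\mathbb E\ell_j\le d$. By (S.9), $n\mathbb E\psi_j^2\le2R^2$.

Fix $j$, and let $u=L_0^{-1}x_j$ and $v=L^{-1}x_j=u-\kappa^{-1}L^{-1}\Theta u$. By (S.10) and (S.11),

$$\int\|H_0^{1/2}v\|^2d\lambda\lesssim_Km_j,\qquad J_j:=\int\|H_0^{-1/2}\Theta u\|^2d\lambda\lesssim_Km_j .$$

Since $L$ is complex symmetric, the resolvent identity and Cauchy–Schwarz give

$$|x_j^\top(M_0-M)x_j|^2=\Big|\frac1{\pi\kappa}\int v^\top\Theta u\,d\lambda\Big|^2\lesssim_Km_jJ_j .$$

If $m_j>2$, then $m_j\le2\psi_j$. Considering this case and its complement separately,

$$|x_j^\top(I-M)x_j|^2\lesssim_K\psi_j^2+J_j\mathbf 1\{m_j\le2\}.\tag{S.12}$$

*Step 3: Averaging.* Split $\Theta=(\kappa^2-1)I+H(E)+\omega H(Z)$. By (S.10),

$$n\mathbb E_Z\int uu^*d\lambda\preceq\pi K^2M_0 .$$

Up to powers of $K$, the first two parts of $\Theta$ therefore contribute to $n\mathbb E_ZJ_j$ at most $\operatorname{tr}M_0$ and

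$$V_0^2:=\|H_0^{-1/2}H(E)M_0^{1/2}\|_{\rm F}^2 .$$

On $\{m_j\le2\}$, the third part contributes $\lesssim_K(\ell_1+\ell_2)^2\le2(\ell_1+\ell_2)$ to $J_j$. Thus (S.12) yields

$$\|\partial g[Z]\|_Z^2\lesssim_KR^2+d+V_0^2 .$$

Finally, apply Lemma S.2(ii) to $f=\sum_jH_0^{-1/2}x_jx_j^\top M_0^{1/2}$. We have $\|f\|_{\rm F}^2\lesssim\sum_j\ell_j(1+|\psi_j|)$. Since $\ell_j\le1$, both $\|f\|_{\rm F}^2$ and $\|f\|_{\rm F}^4$ are at most a constant times $\sum_j(\ell_j+\psi_j^2)$. Hence $(\mathbb EV_0^4)^{1/4}\lesssim R+\sqrt d$, and $V=R+\sqrt d+V_0$ has the required properties. ∎
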